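# The Finite-Time Turnpike Phenomenon for Boundary Control of the Wave Equation: A Sharp Condition on the Tracking Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems whose objective function consists of a quadratic control cost and a time-independent tracking term $\Phi(|x-x_d|)$. Here $x_d$ is a desired steady state, and $\Phi$ is concave with $\Phi(0)=0$ and $r\Phi'(r)\ge\theta\Phi(r)>0$. Consider the wave equation with Dirichlet boundary control on a smooth bounded domain of any dimension, with the norm of $L^2\times H^{-1}$. We prove that all infinite-horizon optimal states reach $x_d$ in finite time if and only if the system is exactly controllable and $\int_0^1 r\,\Phi(r)^{-2}\,dr<\infty$. These two conditions are sufficient for every conservative linear system with an admissible control operator. For $\Phi(r)=\gamma r^\alpha$ with $0<\alpha<1$, the arrival time for such systems is bounded independently of the horizon. The $L^1$ tracking term $\Phi(r)=\gamma r$ misses the integral condition by a logarithmic factor. With this term, the optimal states of an exactly controllable wave equation converge at least like $e^{-ct^2}$, but for generic initial states they never arrive, however large $\gamma$ is.

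## 1 Introduction

The turnpike phenomenon originates in mathematical economics. It describes optimal trajectories that stay close to an optimal steady state during most of a long time interval. For linear-quadratic problems with partial differential equations the approach is typically exponential, see [15], and see [9] for boundary control of a string. Surveys are given in [4] and [17].

In a finite-time turnpike, the steady state is reached exactly. This property is used in model predictive control in [3]. Gugat, Schuster and Zuazua [8] proposed to generate it with non-smooth tracking terms. For scalar ordinary differential equations they use $\gamma\int|x-x_d|\,dt$. In infinite dimensions they build the arrival time $t_0$ into the objective function, for instance through a maximum over $[t_0,T]$ or the weight $1/(t-t_0)$.

Later results for the string use a time-dependent weight [6] or an $L^1$ control cost [7]. In finite dimensions, finite-time arrival has been obtained with sparse control costs [11] and, for chains of integrators, with homogeneous costs [19]. These works do not decide whether the plain $L^1$ tracking term brings a boundary controlled wave to rest, nor which time-independent tracking terms do.

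This paper addresses both questions. We shift the desired state to zero and minimize

$$J_T(u)=\int_0^T \tfrac12|u(t)|^2+\Phi(|x(t)|)\,dt,\qquad T\in(0,\infty].\tag{1.1}$$

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is continuous, concave and $C^1$ on $(0,\infty)$, and there is $\theta>0$ such that

$$\Phi(0)=0,\qquad r\Phi'(r)\ge\theta\,\Phi(r)>0\quad\text{for } r>0.\tag{1.2}$$

The decisive condition is

$$\int_0^1\frac{r}{\Phi(r)^2}\,dr<\infty.\tag{1.3}$$

Our main result, Theorem 4, concerns the Dirichlet controlled wave equation in any dimension. It states that all infinite-horizon optimal states arrive in finite time if and only if the system is exactly controllable and (1.3) holds. Otherwise, for generic initial data, no optimal state arrives for any horizon. For example, if $\Phi(r)=\gamma r(\log(1/r))^\beta$ near zero, then (1.3) means $\beta>1/2$. The size of $\gamma>0$ plays no role.

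The paper is organized as follows. Section 2 treats a scalar equation, where the threshold is quite different. Section 3 contains the abstract results. We first show that (1.3) is sufficient for all exactly controllable conservative systems. Next we obtain horizon-independent bounds for $\Phi(r)=\gamma r^\alpha$, which for small $\alpha$ extend to a class of non-conservative systems. Then we show that (1.3) is necessary if the system carries wave packets that meet the control at isolated times. Section 4 applies these results to the wave equation, a string and a beam. Section 5 concludes.

## 2 An optimal control problem with an ordinary differential equation

The simplest conservative system can be solved by a classical calibration argument.

**Example 1.** Minimize $J_\infty$ subject to $x'=u$ and $x(0)=x_0>0$, with scalar $x$ and $u$.

**Lemma 1.** *The optimal state reaches zero at the finite time $\int_0^{x_0}(2\Phi(r))^{-1/2}\,dr$.*

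**Proof.** Let $V(x)=\int_0^{|x|}\sqrt{2\Phi(r)}\,dr$. Then
$$\tfrac12u^2+\Phi(|x|)\ge|u|\sqrt{2\Phi(|x|)}\ge-\tfrac{d}{dt}V(x).$$
A finite cost implies $\liminf_{t\to\infty}|x(t)|=0$, so $J_\infty\ge V(x_0)$. Equality holds exactly if $x'=-\sqrt{2\Phi(x)}$. This gives the formula. The integral is finite because concavity implies $\Phi(r)\ge r\Phi(x_0)/x_0$ on $[0,x_0]$. $\Box$

Here every $\Phi$ in our class leads to arrival, because the control can act on the whole state at every instant. A wave is exposed to a boundary control only when it reaches the boundary, and this changes the threshold.

## 3 Results for systems in Hilbert spaces

Let $X$ and $U$ be real Hilbert spaces. We write $|\cdot|$ for their norms and $\|\cdot\|$ for $L^2$-norms in time and for operator norms. Let $A$ generate a strongly continuous group on $X$ with
$$\|e^{tA}\|\le e^{\omega|t|},\qquad t\in\mathbb R.$$
This includes all bounded perturbations of skew-adjoint operators. The system is *conservative* if $\omega=0$.

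Let $B$ be an admissible, possibly unbounded, control operator [18]. The system
$$x'=Ax+Bu,\qquad x(0)=x_0\tag{3.1}$$
then has the continuous solution $x(t)=e^{tA}x_0+L_tu$, where $L_t:L^2(0,t;U)\to X$ is bounded. For $T\in(0,\infty]$ we consider

$$\mathbf P(T)\quad\begin{cases}\displaystyle\min_{u\in L^2(0,T;U)}\int_0^T\tfrac12|u|^2+\Phi(|x|)\,dt\\[2mm] \text{subject to (3.1).}\end{cases}$$

A problem with costs $\frac12|u-u_d|^2+\Phi(|x-x_d|)$ and $Ax_d+Bu_d=0$ reduces to $\mathbf P(T)$ by translation. The problem need not be convex. By a *solution* we mean any global minimizer with finite cost.

By concavity and (1.2), $\Phi$ is a subadditive increasing bijection of $[0,\infty)$, the quotient $\Phi(r)/r$ is nonincreasing, and
$$r\Phi'(r)\le\Phi(r),\qquad \lambda^\theta\Phi(r)\le\Phi(\lambda r)\le\lambda\Phi(r)\quad(\lambda\ge1).\tag{3.2}$$
Since $s\mapsto\Phi(\sqrt s)$ is concave, for $x\ne0$ we also have
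$$\Phi(|x+z|)\le\Phi(|x|)+\frac{\Phi'(|x|)}{|x|}\Big(\langle x,z\rangle+\tfrac12|z|^2\Big).\tag{3.3}$$

### 3.1 Exact controllability and the adjoint state

**Throughout Section 3, (3.1) is assumed to be exactly controllable in some time $t_0>0$**, that is, $L_{t_0}$ is onto. Then there is $K\ge1$ such that every $z_0\in X$ is steered to $z(t_0)=0$ by a control $v$ with
$$\|v\|\le K|z_0|,\qquad \max_{[0,t_0]}|z|\le K|z_0|.\tag{3.4}$$
Put $\Psi(r)=K^2r^2+2Kt_0\Phi(r)$ and $\Psi_0=\Psi(|x_0|)$.

**Lemma 2.** *Problem $\mathbf P(T)$ has a solution. Every solution satisfies*
$$\int_t^T|u|^2+2\Phi(|x|)\,ds\le\Psi(|x(t)|),\qquad 0\le t<T.\tag{3.5}$$
*In particular, $x$ and $u$ vanish after the first zero of $x$. If $T<\infty$ and $x$ has a zero, the extension by zero solves $\mathbf P(\infty)$.*

**Proof.** By (3.4) the infimum is finite. A minimizing sequence has a weakly convergent subsequence, and the corresponding states converge weakly at every time. Since $\Phi$ is continuous and increasing, Fatou's lemma shows that the limit is optimal.

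Comparison with the control (3.4), started at time $t$, gives (3.5). The last assertion holds because $J_\infty\ge J_T$. $\Box$

If $\omega=0$, we have
$$|x(t)|\le|x(s)|+\|L_1\|\,\|u\|_{L^2(s,t)}\qquad(0\le t-s\le1).\tag{3.6}$$
By (3.5), every interval of length one contains a time $s$ with $\Phi(|x(s)|)\le\Psi_0$. Hence for $\omega=0$ the quantities $\|u\|$ and $\sup|x|$ are bounded uniformly in $T$ and for $x_0$ in bounded sets.

For a given solution, let $\tau$ be the first zero of $x$, with $\tau=T$ if there is none. Define
$$r(t)=|x(t)|,\qquad a(t)=\frac{\Phi'(r(t))}{r(t)}\quad(t<\tau),\qquad S(t)=\int_t^T|u|^2+r\Phi'(r)\,ds,$$
where $r\Phi'(r)$ is read as $0$ at $r=0$. Then $0<S\le\Psi_0$ on $[0,\tau)$. All our positive results follow from the next estimate.

**Lemma 3.** *Assume that $\tau>t_0$. Let $\rho=\min_{[0,t_0]}r$ and $P=K\big(\sqrt{\Psi_0}+t_0\Phi'(\rho)\big)$. Then*
$$\int_0^\tau e^{-2\omega t}a(t)S(t)\,dt\le\tfrac12P^2,\qquad S(t_0)\le e^{\omega t_0}P\rho.\tag{3.7}$$

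**Proof.** Fix $t_1\in(t_0,\tau)$. On $[0,t_1]$ the state is bounded away from zero. The cost on this interval is therefore differentiable, with derivative
$$\Lambda(v)=\int_0^{t_1}\langle u,v\rangle+a\langle x,L_tv\rangle\,dt.$$
By optimality, $\Lambda$ vanishes on $\ker L_{t_1}$. Since $L_{t_1}$ is onto, there is $p_1\in X$ with $\Lambda(v)=-\langle p_1,L_{t_1}v\rangle$. Define
$$p(t)=e^{(t_1-t)A^*}p_1+\int_t^{t_1}e^{(s-t)A^*}a(s)x(s)\,ds.$$
Every solution of $z'=Az+Bv$ on $[t,t_1]$ then satisfies
$$\langle p(t),z(t)\rangle=\langle p_1,z(t_1)\rangle+\int_t^{t_1}\langle u,v\rangle+a\langle x,z\rangle\,ds.\tag{3.8}$$
Indeed, for $v=0$ this is the definition of $p$, and for $z(t)=0$ it is the formula for $\Lambda$.

Choose $v$ with $L_{t_1}v=x(t_1)$. Use the control $u+\epsilon v$ on $(0,t_1)$ and $(1+\epsilon)u$ afterwards. After $t_1$ the state is $(1+\epsilon)x$. By (3.2) we may differentiate the cost under the integral at $\epsilon=0$, which gives $\Lambda(v)+S(t_1)=0$. Thus $\langle p_1,x(t_1)\rangle=S(t_1)$, and (3.8) with $z=x$ yields
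$$\langle p(t),x(t)\rangle=S(t).\tag{3.9}$$

As in the exact penalization argument of [8, 10], we bound the multiplier by inserting a controlled trajectory. The trajectory (3.4) in (3.8), together with $a|x|\le\Phi'(\rho)$ on $[0,t_0]$, gives $|p(0)|\le P$.

We now read the adjoint equation $p'=-A^*p-ax$ forward in time. The operator $-A^*-\omega$ generates a contraction semigroup. The energy inequality for mild solutions and (3.9) give
$$e^{-2\omega t}|p(t)|^2+2\int_0^te^{-2\omega s}aS\,ds\le P^2,\qquad t\le t_1.$$
Letting $t_1\to\tau$ proves the first inequality. For the second, take $s\le t_0$ with $r(s)=\rho$. Then $S(t_0)\le S(s)\le|p(s)|\rho\le e^{\omega t_0}P\rho$. $\Box$

### 3.2 An optimal control problem with a tracking term that satisfies the integral condition

Let $t_{\min}$ be the infimum of the times of exact controllability.

**Theorem 1.** *Let the system be conservative and exactly controllable, and assume (1.3). For every $T\in(0,\infty]$, every solution of $\mathbf P(T)$ satisfies $\tau\le t_0$ or*
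$$\tau\le\frac{2\sqrt{\Psi_0}}{\theta}+P\left(\frac1\theta\int_0^{\Phi^{-1}(\sqrt{\Psi_0})}\frac{q}{\Phi(q)^2}\,dq\right)^{1/2},\tag{3.10}$$
*with $P$ as in Lemma 3. In particular, every solution of $\mathbf P(\infty)$ reaches zero in finite time and stays there.*

*If $x_0$ cannot be steered to zero by the time $t_{\min}$, then $\tau$ is bounded independently of $T$ and of the solution.*

**Proof.** Let $\tau>t_0$. Put $q=\Phi^{-1}(\sqrt S)$ and $G=\{t\in(0,\tau):r(t)<q(t)\}$.

Outside $G$ we have $-S'\ge\theta\Phi(r)\ge\theta\sqrt S$. Hence $(0,\tau)\setminus G$ has measure at most $2\sqrt{\Psi_0}/\theta$.

On $G$, concavity gives
$$\frac1{aS}=\frac{r\Phi'(r)}{\Phi'(r)^2S}\le\frac{-S'}{\Phi'(q)^2S}.$$
The substitution $S=\Phi(q)^2$ and (1.2) yield
$$\int_G\frac{dt}{aS}\le\int_0^{q(0)}\frac{2\,dq}{\Phi(q)\Phi'(q)}\le\frac2\theta\int_0^{q(0)}\frac{q\,dq}{\Phi(q)^2}.$$
Since $|G|^2\le\int_GaS\,dt\int_G(aS)^{-1}dt$, Lemma 3 implies (3.10).

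The bound (3.10) depends on the solution only through $\rho$. Suppose that $x_0$ cannot be steered to zero by the time $t_{\min}$. We claim that there are $t_0'>t_{\min}$ and $\rho_0>0$ such that $|x|\ge\rho_0$ on $[0,t_0']$ for all controls with $\|u\|^2\le\Psi_0$.

Otherwise there are $u_n\rightharpoonup u$ and $t_n\to t\le t_{\min}$ with $x_n(t_n)\to0$. Since $1_{(0,t_n)}u_n\rightharpoonup1_{(0,t)}u$, the control $u$ steers $x_0$ to zero at time $t$, a contradiction. The last assertion now follows from the first, applied with $t_0'$ in place of $t_0$. $\Box$

### 3.3 An optimal control problem with a power of the norm as tracking term

For powers, the dependence on $\rho$ cancels and we obtain uniform bounds for all initial states.

**Theorem 2.** *Let the system be exactly controllable and $\Phi(r)=\gamma r^\alpha$ with $\gamma>0$. For every $T\in(0,\infty]$ and every solution of $\mathbf P(T)$ the following holds.*

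*(a) If $\omega=0$ and $0<\alpha<1$, then*
$$\tau\le t_0+\frac{K}{1-\alpha}\left(t_0+\frac{|x_0|^{1-\alpha}\sqrt{\Psi_0}}{\alpha\gamma}\right).$$

*(b) If $\omega>0$, there is $\alpha_0=\alpha_0(\omega,K,t_0)\in(0,1)$ such that for $0<\alpha\le\alpha_0$ the time $\tau$ is bounded uniformly in $T$ and for $x_0$ in bounded sets.*

*(c) If $\omega=0$ and $\alpha=1$, then $|x(t)|\le Ce^{-ct^2}$ on the whole time interval, with $C,c>0$ independent of $T$.*

**Proof.** Let $\alpha<1$ and $\tau>t_0$. Since $a=\alpha\gamma r^{\alpha-2}$ and $r\Phi'(r)=\alpha\gamma r^\alpha$, we have
$$\alpha\gamma\,e^{-\omega\alpha t}=\big(e^{-2\omega t}aS\big)^{\alpha/2}\Big(r\Phi'(r)\,S^{-\alpha/(2-\alpha)}\Big)^{1-\alpha/2}.$$
Hölder's inequality, $r\Phi'(r)\le-S'$ and both parts of (3.7) give
$$\alpha\gamma\int_{t_0}^\tau e^{-\omega\alpha t}dt\le\frac{P^\alpha S(t_0)^{1-\alpha}}{1-\alpha}\le\frac{e^{\omega t_0}P\rho^{1-\alpha}}{1-\alpha}.$$
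Now $\Phi'(\rho)\rho^{1-\alpha}=\alpha\gamma$ and $\rho\le|x_0|$. Therefore
$$\int_{t_0}^\tau e^{-\omega\alpha t}dt\le\frac{Ke^{\omega t_0}}{1-\alpha}\left(t_0+\frac{|x_0|^{1-\alpha}\sqrt{\Psi_0}}{\alpha\gamma}\right).\tag{3.11}$$
For $\omega=0$ this is (a).

For (b), choose $\delta>0$ with $\delta^{1-\alpha}\sqrt{\Psi(\delta)}\le\alpha\gamma t_0$. If $\tau>\Psi_0/\Phi(\delta)$, then (3.5) gives a time $s\le\Psi_0/\Phi(\delta)$ with $r(s)\le\delta$. The solution restarted at $s$ is again optimal. So either $\tau-s\le t_0$ or, by (3.11),
$$\int_{t_0}^{\tau-s}e^{-\omega\alpha t}dt\le\frac{2Kt_0e^{\omega t_0}}{1-\alpha}.$$
For small $\alpha$, the right-hand side is strictly less than $\int_{t_0}^\infty e^{-\omega\alpha t}dt=e^{-\omega\alpha t_0}/(\omega\alpha)$. This bounds $\tau-s$.

In (c), the number $P=K(\sqrt{\Psi_0}+\gamma t_0)$ does not depend on the solution. For $t_0\le t<\tau$,
$$(\gamma t)^2\le\int_0^taS\,ds\int_0^t\frac{\gamma r}{S}\,ds\le\frac{P^2}2\log\frac{S(0)}{S(t)}.$$
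Hence $S(t)\le\Psi_0\exp(-2\gamma^2t^2/P^2)$ for $t_0\le t\le T$. Averaging (3.6) over $s$ gives
$$|x(t)|\le S(t-1)/\gamma+\|L_1\|\sqrt{S(t-1)}.$$
Together with the uniform bound on $x$, this proves (c). $\Box$

### 3.4 An optimal control problem with a tracking term that violates the integral condition

In this subsection $\omega=0$. For $\zeta\in X$, let $O\zeta\in L^2_{\rm loc}(\mathbb R;U)$ be the output $B^*e^{tA}\zeta$, which is well defined by admissibility. Solutions of (3.1) satisfy
$$\frac{d}{dt}\langle e^{-tA}x(t),\zeta\rangle=\langle u(t),O\zeta(t)\rangle.\tag{3.12}$$
For a bounded measurable set $E\subset\mathbb R$, define the Gramian $W(E)$ by
$$\langle W(E)\zeta,\zeta'\rangle=\int_E\langle O\zeta,O\zeta'\rangle\,dt.$$
By (3.12), the control $1_EO\zeta$ adds $W(E)\zeta$ to $e^{-tA}x$. Moreover, $|W(E)\zeta|\le C\|O\zeta\|_{L^2(E)}$, where $C$ depends only on a bound for the diameter of $E$.

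We next describe waves that meet the control only during short time windows. A *pattern* consists of

- a number $\ell\in(0,1]$,
- times $0=s_0>s_1>\dots>s_k$ with $s_{j-1}-s_j\ge4\ell$,
- weights $\kappa_0>0$ and $\kappa_1,\dots,\kappa_k\ge0$.

For $b\ge0$ and $0<h\le\ell$, the *windows* are $I_j=(b+s_j,\,b+s_j+h)$. A unit vector $\zeta$ is a *$(b,h,\eta)$-packet* if
$$|W(I_j)\zeta-\kappa_j\zeta|\le\eta\ \text{ whenever } I_j\subset(0,\infty),\qquad\|O\zeta\|_{L^2((0,b+3\ell)\setminus\bigcup_jI_j)}\le\eta.\tag{3.13}$$

The following lemma excludes arrival when $x_0$ has a component along a packet for every window. Its proof compares two effects. Leaving an amount $\lambda$ of the packet undamped until the window $I_0$ saves a cost of order $\lambda\sqrt h$. It adds a tracking cost of order $h\Phi(\lambda)$ during that window.

**Lemma 4.** *Assume that (1.3) fails. Fix a pattern and $N,R,\varepsilon>0$. Then there are $h_*\in(0,\ell]$ and $\eta\in(0,1]$ with the following property. Suppose that $|x_0|\le R$ and that for all $b\in[0,N+1]$ and $h\in[h_*,\ell]$ there is a $(b,h,\eta)$-packet $\zeta$ with*
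$$\langle x_0,\zeta\rangle\ge\varepsilon\sqrt h.\tag{3.14}$$
*Then no optimal state of $\mathbf P(\infty)$ has a zero in $[0,N]$.*

**Proof.** Let $R_1$ bound $\|u\|$ and $r$ for all solutions with $|x_0|\le R$. We prove the following statement.

> *Claim.* For each $\delta\in(0,R_1]$ there are $\delta'\in(0,\delta)$, $h_*$ and $\eta$ such that, under the hypothesis of the lemma, $r\ge\delta$ on $[0,t_*]$ with $t_*\le N$ implies $r\ge\delta'$ on $[0,\min(t_*+\ell,N)]$.

The hypothesis gives $r(0)\ge\varepsilon\sqrt\ell$, and it becomes stronger when $h_*$ and $\eta$ decrease. So finitely many applications of the claim prove the lemma.

Below, $C$ depends only on the system, $\Phi$, the pattern, $N$, $R$ and $\delta$. It does not depend on $\delta'$, $h$ or $\eta$.

*Step 1: A variation of the control.* Let $\sigma\in[t_*,\min(t_*+\ell,N)]$ be such that $r>0$ on $[0,\sigma]$, and put
$$m=m(\sigma)=1+\int_0^\sigma a\,dt.$$
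Let $h\in[h_*,\ell]$. The windows for $b=\sigma$ are disjoint from those for $b=\sigma+h$. For one of these two choices, no window contains $0$. Fix this $b$ and a packet $\zeta$ with (3.14).

Write $b_j=b+s_j$ and $\mathcal J=\{j\ge1:b_j\ge0\}$. Then $I_0\subset(\sigma,\sigma+2h)$. For $j\in\mathcal J$ we have $I_j\subset(0,t_*)$, because $b_j+h\le\sigma-2\ell$. The other windows lie in $(-\infty,0)$.

Define scalar functions on $[0,\sigma]$ recursively by
$$Q(t)=1+\int_0^taZ\,ds,\qquad Z(t)=\sum_{j\in\mathcal J,\ b_j\le t}\kappa_jQ(b_j).$$
All jumps of $Z$ lie in $[0,t_*]$, where $a\le\Phi'(\delta)/\delta$. Hence
$$0\le Z\le C\ \text{ and }\ 1\le Q\le Cm\ \text{ on }[0,\sigma],\qquad Q+|Q'|\le C\ \text{ on }[0,t_*].$$

On $(0,b+h)$ set
$$v=\sum_{j\in\mathcal J}Q(b_j)\,1_{I_j}O\zeta-\frac{Z(\sigma)}{\kappa_0}\,1_{I_0}O\zeta,\qquad z(t)=L_tv.$$
Then $\|v\|\le C$ and $|z|\le C$. By (3.13),
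$$|z(t)-Z(t)e^{tA}\zeta|\le C\eta\quad\text{for a.e. } t\in(0,\sigma)\text{ outside the windows},\tag{3.15}$$
and $|z(b+h)|\le C\eta$. Continue $v$ by the control (3.4) and then by zero. This continuation has norm at most $C\eta$. Its state satisfies $|z|\le C\eta$ and vanishes after $b+h+t_0$.

*Step 2: The first-order term.* Let $Y(t)=\langle e^{-tA}x(t),\zeta\rangle$, so that $|Y|\le r$ and $Y(0)\ge\varepsilon\sqrt h$. By (3.12),
$$Q(\sigma)Y(\sigma)-Y(0)=\int_0^\sigma\langle u,Q\,O\zeta\rangle+aZY\,dt.$$
For $j\in\mathcal J$ we have $|Q-Q(b_j)|\le Ch$ and $a\le C$ on $I_j$. These windows have total length at most $kh$. Outside them we use (3.13) and (3.15). This gives
$$\|v-Q\,O\zeta\|_{L^2(0,\sigma)}+\int_0^\sigma a\,|\langle x,z\rangle-ZY|\,dt\le C(h+m\eta).$$
Consequently,
$$\int_0^\sigma\langle u,v\rangle+a\langle x,z\rangle\,dt\le-\varepsilon\sqrt h+C\big(m\,r(\sigma)+h+m\eta\big).\tag{3.16}$$

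By (3.5) there is $t'\in[\sigma+2\ell,\sigma+3\ell]$ with
$$2\ell\,\Phi(r(t'))\le\Psi(r(\sigma))\le C\Phi(r(\sigma)).$$
The last inequality uses $r^2\le C\Phi(r)$ for $r\le R_1$. By (3.2), $r(t')\le Cr(\sigma)$.

The interval $(\sigma,t')$ contains $I_0$ and meets no other window. So (3.12) and (3.13) give
$$\Big|\int_{I_0}\langle u,O\zeta\rangle\,dt\Big|\le|Y(t')-Y(\sigma)|+C\eta\le C(r(\sigma)+\eta).$$
Therefore
$$\Big|\int_\sigma^\infty\langle u,v\rangle\,dt\Big|\le C(r(\sigma)+\eta).\tag{3.17}$$

*Step 3: Comparison of the costs.* Compare $u$ with $u+\lambda v$ for $\lambda>0$. We use (3.3) before $\sigma$ and the subadditivity of $\Phi$ after $\sigma$. Optimality gives
$$0\le\lambda\Big(\int_0^\infty\langle u,v\rangle\,dt+\int_0^\sigma a\langle x,z\rangle\,dt\Big)+C\big(\lambda^2m+h\Phi(\lambda)+\Phi(\lambda\eta)\big).$$
Take $\lambda=r=r(\sigma)$, divide by $r$, and insert (3.16) and (3.17). Since $\Phi(r)/r\ge\Phi(R_1)/R_1$, we obtain
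$$\varepsilon\sqrt h\le C_1\Big(mr+h\,\frac{\Phi(r)}r+m\eta+\frac{\Phi(\eta)}r\Big),\tag{3.18}$$
where $C_1$ depends on the same quantities as $C$.

*Step 4: Choice of the parameters.* Choose $c>0$ with $C_1c\le\varepsilon/2$ and $cR_1/\Phi(R_1)\le\sqrt\ell$. Put
$$c_1=\frac{\varepsilon c}{4C_1},\qquad\delta_1=\Phi^{-1}\Big(\frac{c_1}{1+N\Phi'(\delta)/\delta}\Big).$$
Since (1.3) fails, there is $0<\delta'<\min(\delta,\delta_1)$ with
$$c_1\int_{\delta'}^{\delta_1}\frac{g}{\Phi(g)^2}\,dg>\ell.\tag{3.19}$$
Set $h_*=(c\delta'/\Phi(\delta'))^2$, and take $\eta$ so small that
$$C_1\Big(\big(1+N\Phi'(\delta')/\delta'\big)\eta+\frac{\Phi(\eta)}{\delta'}\Big)\le\frac{\varepsilon c\,\delta'}{4\Phi(\delta')}.$$

*Step 5: Proof of the claim.* Suppose that $r$ first reaches $\delta'$ at a time $\sigma_*\le\min(t_*+\ell,N)$. For $\sigma\in[t_*,\sigma_*]$, the choice $\sqrt h=cr/\Phi(r)$ is allowed in (3.18). The second term on the right then contributes at most half of the left-hand side, and the last two terms at most a quarter. Hence
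$$m(\sigma)\,\Phi(r(\sigma))\ge c_1.\tag{3.20}$$

Define $g=\Phi^{-1}(c_1/m)$ on $[t_*,\sigma_*]$. Then $g\le r$, so $g(\sigma_*)\le\delta'$, while $g(t_*)\ge\delta_1$. Differentiating $m=c_1/\Phi(g)$ gives
$$-\frac{c_1\Phi'(g)\,g'}{\Phi(g)^2}=m'=\frac{\Phi'(r)}r\le\frac{\Phi'(g)}g.$$
Thus $-c_1\,g\,g'/\Phi(g)^2\le1$. Integration over $[t_*,\sigma_*]$, which has length at most $\ell$, contradicts (3.19). $\Box$

The packets can be built from single concentrated waves. We use the following assumption.

**(R)** For every $L>0$ there are a pattern and unit vectors $\zeta_n\rightharpoonup0$ such that, for all sufficiently small $\mu>0$ and $D_j=(s_j-\mu,s_j+\mu)$,
$$W(D_j)\zeta_n-\kappa_j\zeta_n\to0\quad(0\le j\le k),\qquad\|O\zeta_n\|_{L^2((-L,3\ell)\setminus\bigcup_jD_j)}\to0.$$

**Theorem 3.** *Let the system be conservative and exactly controllable. Assume that (R) holds and (1.3) fails. Then there is a dense $G_\delta$ set of initial states for which no optimal state of $\mathbf P(T)$, for any $T\in(0,\infty]$, ever reaches zero.*

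**Proof.** Fix $N\in\mathbb N$, $\bar x\in X$ and $\varepsilon>0$. Take the pattern from (R) with $L=N+2$. Let $h_*$ and $\eta$ be given by Lemma 4 for $R=|\bar x|+3\varepsilon\sqrt L$. Fix an integer $M\ge4/h_*$ so large that $\mu=1/(2M)$ is allowed in (R). Put
$$e_i=e^{-(i/M)A}\zeta_{n_i}\quad(1\le i\le LM),\qquad x_0=\bar x+\frac{2\varepsilon}{\sqrt M}\sum_ie_i.$$

Since $\zeta_n\rightharpoonup0$, we can choose $n_1\ll n_2\ll\cdots$ so that the products $\langle\bar x,e_i\rangle$, the products $\langle e_i,e_{i'}\rangle$ for $i\ne i'$, and the errors in (R) are all arbitrarily small. We write $o(1)$ for quantities that become small in this way, uniformly in $b$ and $h$, with $M$ fixed. In particular, $|x_0-\bar x|=2\varepsilon\sqrt L+o(1)$.

Let $b\in[0,N+1]$ and $h\in[h_*,\ell]$. The set $F=\{i:i/M+D_0\subset(b,b+h)\}$ has at least $hM-2\ge hM/2$ elements. Let $\zeta$ be the normalization of $\sum_{i\in F}e_i$.

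For $i\in F$, each window $I_j$ contains $i/M+D_j$. Moreover,
$$Oe_i(t)=O\zeta_{n_i}(t-i/M),\qquad W(E)e_i=e^{-(i/M)A}W(E-i/M)\zeta_{n_i}.$$
Hence (R) shows that $\zeta$ is a $(b,h,o(1))$-packet. Also,
$$\langle x_0,\zeta\rangle=2\varepsilon\sqrt{\#F/M}+o(1)\ge\sqrt2\,\varepsilon\sqrt h+o(1).$$
For suitable $n_i$, the hypothesis of Lemma 4 therefore holds on the ball of radius $\varepsilon\sqrt{h_*}/4$ around $x_0$.

Since $\bar x$ and $\varepsilon$ are arbitrary, there is a dense open set of initial states for which no optimal state of $\mathbf P(\infty)$ vanishes in $[0,N]$. Intersect these sets over $N$ and apply Baire's theorem. Finite horizons are covered by the last assertion of Lemma 2. $\Box$

## 4 Examples

We begin with the wave equation, for which the previous results combine to a characterization.

**Example 2.** Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$. Let $\Gamma_0\subset\Gamma$ be nonempty and open, with relative boundary of surface measure zero. Consider

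$$\begin{cases}\displaystyle\min_u\int_0^T\tfrac12\|u(t)\|^2_{L^2(\Gamma_0)}+\Phi\big(\|(y(t),y_t(t))\|_{L^2\times H^{-1}}\big)\,dt\quad\text{subject to}\\[2mm] y_{tt}=\Delta y\ \text{ in }\Omega,\qquad y=1_{\Gamma_0}u\ \text{ on }\Gamma,\qquad(y,y_t)(0)=x_0.\end{cases}\tag{4.1}$$

Here $X=L^2(\Omega)\times H^{-1}(\Omega)$, and $H^{-1}$ carries the norm dual to $\|\nabla\cdot\|_{L^2}$. The system is conservative and its control operator is admissible [12, 18]. It is exactly controllable, for example, if $\Gamma_0=\Gamma$ [13], and more generally under the geometric control condition [1].

**Theorem 4.** *For problem (4.1), with $\Phi$ as in Section 1, the following are equivalent.*

1. *For every $x_0\in X$, the problem with $T=\infty$ has a solution, and every optimal state reaches zero in finite time.*
2. *The set of $x_0$ for which some optimal state, for some $T\in(0,\infty]$, reaches zero is not meagre in $X$.*
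3. *The system is exactly controllable in some time, and $\displaystyle\int_0^1\frac{r}{\Phi(r)^2}\,dr<\infty$.*

**Proof.** Lemma 2 and Theorem 1 show that 3 implies 1. Baire's theorem shows that 1 implies 2.

The states that can be steered to zero form the set $\bigcup_Ne^{-NA}\operatorname{Ran}L_N$. If no $L_N$ is onto, this set is meagre by the open mapping theorem. So 2 implies exact controllability. By Theorem 3, it remains to verify (R).

*The output.* Every free trajectory has the form $e^{tA}\zeta=(\varphi_t,\Delta\varphi)$, where $\varphi$ is a finite energy solution of the wave equation with zero Dirichlet data. We have $|\zeta|^2=\|\varphi_t\|_{L^2(\Omega)}^2+\|\nabla\varphi\|_{L^2(\Omega)}^2$. Green's formula and (3.12) give $O\zeta=\partial_\nu\varphi|_{\Gamma_0}$.

*The pattern.* Almost every billiard trajectory in $\Omega$ is defined for all times, has only transversal reflections, and has finitely many of them in bounded time intervals [2, Chapter 6]. The billiard map preserves its natural measure, so almost every trajectory also avoids $\partial\Gamma_0$. Choose such a ray that is reflected in $\Gamma_0$ at time $0$.

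Increase $L$ slightly, if necessary, so that $-L$ is not a reflection time. Let $0=s_0>\dots>s_k$ be the reflection times in $(-L,0]$. Choose $\ell\le1$ such that they are at least $4\ell$ apart and $(0,4\ell)$ contains no reflection time. Let $c_j>0$ be the cosine of the angle between the ray and the normal at time $s_j$. Set $\kappa_j=2c_j$ if this reflection takes place in $\Gamma_0$, and $\kappa_j=0$ otherwise.

*Gaussian beams.* We use Ralston's construction with reflections [16], see also [14]. It assigns to each segment of the ray on $[-L,3\ell]$, slightly prolonged beyond the boundary, a smooth function $n^{d/4-1}e^{in\psi}\beta_n$ supported near that segment. These beams have the following properties.

- The amplitude $\beta_n$ is a finite expansion in powers of $1/n$ whose leading term does not vanish on the ray.
- On the ray, $\psi_t=-1$ and $\nabla\psi$ is the direction of the ray. The function $\operatorname{Im}\psi$ is comparable to the squared distance from the ray.
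- Each beam solves the wave equation in $\Omega$ up to an error that is $o(1)$ in $H^1$ in space and time.
- At each reflection, the sum of the incoming beam $\varphi^-$ and the reflected beam $\varphi^+$ is $o(1)$ in $H^1$ on the lateral boundary.

Let $\varphi_n$ be the exact solution with zero Dirichlet data that has the Cauchy data of the first beam at time $-L$. By the regularity estimates in [12], it differs from the sum of the beams by $o(1)$ in energy, and the normal derivatives differ by $o(1)$ in $L^2$.

Put $\zeta_n=(\partial_t\varphi_n,\Delta\varphi_n)(0)$. The norms of these vectors are bounded above and below. They converge weakly to zero because the energy concentrates on the ray. For the same reason, $O\zeta_n\to0$ in $L^2$ away from the reflections in $\Gamma_0$. This proves the second condition in (R), and also the first one when $\kappa_j=0$.

*A reflection in $\Gamma_0$.* By transversality, the traces of the first derivatives of $\varphi^\pm$ are bounded in $L^2(D_j\times\Gamma)$ and concentrate at the reflection point. In this space we therefore have
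$$\partial_\nu\varphi^\pm=\pm c_j\,\partial_t\varphi^\pm+o(1),\qquad\partial_t\varphi^-=-\partial_t\varphi^++o(1).$$
It follows that $1_{\Gamma_0}\partial_\nu\varphi_n=2c_j\,\partial_t\varphi^++o(1)$.

Thus, up to errors $o(1)$, the function $y=2c_j\,\partial_t\varphi^+$ solves the wave equation on $D_j\times\Omega$ with the control $O\zeta_n$. At time $s_j-\mu$ its state is $o(1)$, since the centre of $\varphi^+$ lies outside $\overline\Omega$ for small $\mu$. At time $s_j+\mu$ the beam $\varphi^-$ has left $\overline\Omega$, so the state of $y$ is $2c_je^{(s_j+\mu)A}\zeta_n+o(1)$. Well-posedness in $X$ now gives
$$W(D_j)\zeta_n=2c_j\zeta_n+o(1).$$

Finally, all operators involved are real. We replace $\zeta_n$ by its real or imaginary part, whichever has the larger norm, and normalize. This proves (R). $\Box$

Suppose that (4.1) is exactly controllable. By Theorems 2 and 4, the term $\gamma|x|^\alpha$ with $0<\alpha<1$ produces a finite-time turnpike for every $\gamma>0$. The term $\gamma|x|$ gives decay at least like $e^{-ct^2}$, but for each $\gamma>0$ generic optimal states never arrive.

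The next example shows that non-arrival also occurs for very simple data.

**Example 3.** Consider the string with Neumann control from [8, 9],
$$y_{tt}=y_{\xi\xi}\ \text{ on }(0,1),\qquad y(t,0)=0,\qquad y_\xi(t,1)=u(t),$$
with the energy norm $|x|^2=\int_0^1y_\xi^2+y_t^2\,d\xi$. It is conservative and exactly controllable in time $2$. Assume that the initial state $(y_0,y_1)$ satisfies
$$\operatorname*{ess\,inf}|y_0'+y_1|>0,\qquad\operatorname*{ess\,inf}|y_0'-y_1|>0.\tag{4.2}$$
*If (1.3) holds, every solution of $\mathbf P(\infty)$ arrives in finite time. If (1.3) fails, no solution of any $\mathbf P(T)$ arrives.*

The first statement follows from Theorem 1. For the second, write free solutions as
$$\varphi_\xi=w(t+\xi)+w(t-\xi),\qquad\varphi_t=w(t+\xi)-w(t-\xi),\qquad w(t+2)=-w(t).$$
Then $|\zeta|^2=2\int_{-1}^1w^2$ and $O\zeta(t)=2w(t+1)$. For an interval $I$ of length at most $2$, the Gramian $W(I)$ multiplies $w$ by $2\cdot1_{I+1+2\mathbb Z}$.

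By (4.2), the profile $w_0$ of $x_0$ satisfies $|w_0|\ge\varepsilon$ for some $\varepsilon>0$. Given $N$, take $\ell=1/2$, $s_j=-2j$, $\kappa_j=2$ and $2k\ge N+2$. The normalized restriction of $w_0$ to $(b+1,b+1+h)+2\mathbb Z$ is a $(b,h,0)$-packet that satisfies (3.14). Hence Lemma 4 applies for every $N$, and Lemma 2 covers finite horizons.

In particular, suppose that the string starts at rest and the desired state is $y_d(\xi)=u_d\,\xi$ with $u_d\ne0$. After translation, (4.2) holds. With the unweighted $L^1$ tracking term for the energy norm, the optimal state never reaches $y_d$, for any weight and any horizon.

**Example 4.** Consider the hinged Euler–Bernoulli beam with torque control from [8],
$$y_{tt}=-y_{\xi\xi\xi\xi},\qquad y(t,0)=y(t,1)=y_{\xi\xi}(t,1)=0,\qquad y_{\xi\xi}(t,0)=u(t).$$
In $X=H^1_0(0,1)\times H^{-1}(0,1)$ it is conservative, has an admissible control operator, and is exactly controllable in every positive time [18]. Thus $t_{\min}=0$. Under (1.3), Theorem 1 gives for each initial state a bound on the arrival time that does not depend on $T$.

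## 5 Conclusion

We have determined which tracking terms in the concave class (1.2) bring all infinite-horizon optimal states of an exactly controllable wave equation with Dirichlet control to rest in finite time. The criterion is (1.3), in every dimension and for every weight. It is also sufficient for all exactly controllable conservative systems. The $L^1$ tracking term, which works for the scalar equations in [8], does not satisfy it. Every power of the norm with exponent in $(0,1)$ does, and gives an arrival time bounded independently of the horizon.

Three questions remain open. For general $\Phi$ satisfying (1.3), our horizon-independent bound excludes initial states that can be steered to zero by the time $t_{\min}$. We have not shown that the rate $e^{-ct^2}$ in the $L^1$ case is optimal. For the beam, we have proved only that (1.3) is sufficient.
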